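\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ks}{\mathbb{K}^*}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf A Short Proof of the Equivalence Theorem for $L^p$-Exact
Controllability of Linear Stochastic Differential Equations}
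\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear stochastic differential equations with bounded state
coefficients and with control coefficients in mixed-norm spaces, Wang,
Yang, Yong and Yu proved, under certain relations among the exponents,
that $L^p$-exact controllability is equivalent to an observability
inequality, to the solvability of a dual minimization problem, and to
the solvability of a norm optimal control problem. We give a short
proof: the underlying moment problem is solved without regard to
adaptedness, and the solution is then projected. No norm is
differentiated, and neither the closed range theorem nor a duality
theorem for adapted processes is used. One argument covers both of their
control classes (the second for $p\ges2$), and it removes their
additional restrictions on $p>1$ from the equivalence for the first
class. Their formula for the norm optimal control is recovered in its
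original range. We also determine the exponents for which
controllability by these classes can occur.
\end{abstract}

\medskip
\noindent{\bf Keywords:} $L^p$-exact controllability, observability
inequality, norm optimal control, moment problem, optional projection.

\medskip
\noindent{\bf AMS subject classification:} 93B05, 93E20, 60H10

\section{Introduction}

Fix $T>0$ and a standard Brownian motion $W=(W_1,\dots,W_d)$ on a
complete probability space $(\Omega,\cF,\PP)$, and write
$\mathbb F=\{\cF_t\}_{t\ges0}$ for its augmented natural filtration. We
are concerned with the control system
\begin{equation}\label{state}
dX(t)=\big[A(t)X(t)+B(t)u(t)\big]dt
+\sum_{k=1}^d\big[C_k(t)X(t)+D_k(t)u(t)\big]dW_k(t),\qquad X(0)=x,
\end{equation}
whose state lies in $\R^n$, whose control lies in $\R^m$, and whose
coefficients are random. A control {\it steers $x$ to $\xi$} if
$X(T)=\xi$. The system is {\it $L^p$-exactly controllable} by a class
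$\UU$ if every $x\in\R^n$ can be steered to every
$\xi\in L^p_{\cF_T}(\Omega;\R^n)$ by a member of $\UU$.

The use of backward stochastic differential equations (BSDEs) in this
question goes back to Peng \cite{Peng}, and was continued by Liu--Peng
\cite{LiuPeng}. Wang--Zhang \cite{WangZhang} constructed norm optimal
controls by minimizing a quadratic functional. Wang--Yang--Yong--Yu
\cite{WYYY} developed the $L^p$ theory, with $B$ and $D_k$ possibly
unbounded. Their main theorem, contained in
\cite[Theorems 4.2, 4.7, 4.10, 5.1 and 5.3]{WYYY}, states that four
properties are equivalent: exact controllability, an observability
inequality for the adjoint BSDE, the solvability of a dual Problem (O),
and the solvability of a minimum norm Problem (N). Analogous results were
obtained by Wang--Yu \cite{WangYu} for partial controllability and by
An--Gao--Wang \cite{AGW} for mean-field systems, and Wang \cite{Wang}
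applied the theorem to time optimal control.

The proof in \cite{WYYY} identifies the dual of a mixed-norm space of
adapted processes and applies the closed range theorem. That
identification is itself a nontrivial theorem; see L\"u--Yong--Zhang
\cite{LYZ}, Dirksen--Yaroslavtsev \cite{DY} and L\"u--van Neerven
\cite{LvN}. The longest step is the derivation of the Euler--Lagrange
equation of Problem (O), by differentiating a mixed norm through two
integrals. The derivative is then estimated by Doob's inequality, which
is possible for some exponents only. The second control class needs its
own derivative and its own estimate.

In this paper these steps are replaced by the following argument. On each
line through the origin, the functional of Problem (O) is a quadratic
polynomial. At a minimizer, the discriminant inequality for these
polynomials is exactly the bound that the Hahn--Banach theorem needs to
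solve the steering equations by a process $w$ that is not necessarily
adapted. This $w$ gives equality in H\"older's inequality, so it is known
explicitly, and its optional projection is the required control. The one
estimate needed on the projection is proved here by the chain rule.
Otherwise we use only the well-posedness of linear SDEs and BSDEs,
It\^o's formula, and textbook functional analysis.

The result is Theorem \ref{main}, which contains the five theorems of
\cite{WYYY} listed above. In the notation of Section \ref{prelim}, for
the first control class \cite{WYYY} treats Problem (O) when
$\bar p\les\mu$ and Problem (N) when $\bar p=\mu$. Our proof of the
equivalence needs neither condition. For that class the formula for the
minimal norm still requires $\bar p=\mu$, and an example shows that it can
fail otherwise. The sufficient conditions of \cite[Section 3]{WYYY} are
separate results and are not discussed here.

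The individual tools are classical. The treatment of minimum norm control
as a moment problem is due to Krasovskii \cite{Kras}; see also Antosiewicz
\cite{Anto}. The dual functional is that of Lions \cite{Lions}, and
Hahn--Banach arguments within spaces of adapted processes are common in
stochastic control \cite{LuZhang}. The projection estimate is a form of
Stein's inequality \cite{Stein}, found in continuous time in
\cite[Corollaries 2.8 and 2.9]{LvN}. Our proof of it uses a power of the
running integral as a weight, an old device in the duality theory of
martingale Hardy spaces; compare Garsia \cite{Garsia}, Weisz \cite{Weisz}
and \cite{DY}. The non-adapted process $w$ also occurs in
\cite[Remark 4.8]{WYYY}, as a by-product of the differentiation. What we
add is the way these tools are combined, and the results of Section
\ref{exponents}.

Section \ref{prelim} gives the setting and two lemmas. Section
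\ref{duality} proves the equivalence theorem. Section \ref{exponents},
which that proof does not use, determines the exponents for which the four
properties can hold.

\section{Preliminaries}\label{prelim}

Throughout, $1<p<\rho\les\infty$ and $2<\sigma\les\infty$. Define
$\bar p,\mu\in(1,\infty)$ by
$$\frac1{\bar p}=\frac1p-\frac1\rho,\qquad
\frac1\mu=\frac12-\frac1\sigma,$$
and let $q,\bar q,\nu$ be the conjugate exponents of $p,\bar p,\mu$. Thus
$1/\bar q=1/q+1/\rho$ and $1/\nu=1/2+1/\sigma$. We abbreviate
$L^r_{\cF_T}(\Omega;\R^n)$ to $L^r_T$ and write $\|\cdot\|_r$ for the norm
of $L^r(\Omega)$. ``Progressive'' means $\mathbb F$-progressively
measurable, and $K$ denotes constants whose values do not matter.

A jointly measurable process $f$ has two mixed norms, with exponent $a$ in
$\omega$ and exponent $b$ in $t$:
\begin{align}
\|f\|_{a,b}&=\big\|\,\|f\|_{L^b(0,T)}\big\|_{L^a(\Omega)},\label{norm1}\\
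\|f\|_{a,b}&=\big\|\,\|f\|_{L^a(\Omega)}\big\|_{L^b(0,T)}.\label{norm2}
\end{align}
We always assume (H1) and one of (H2), (H2)$'$ below. These are the
hypotheses of \cite{WYYY}, and the choice between the last two fixes the
meaning of $\|\cdot\|_{a,b}$.

\medskip
{\bf(H1)} All coefficients are progressive, and $A,C_1,\dots,C_d$ are
bounded.

\smallskip
{\bf(H2)} The norms are given by \eqref{norm1}, and
$\|B\|_{\rho,\nu}+\sum_k\|D_k\|_{\rho,\sigma}<\infty$.

\smallskip
{\bf(H2)$'$} The norms are given by \eqref{norm2}, $p\ges2$, and
$\|B\|_{\rho,\nu}+\sum_k\|D_k\|_{\rho,\sigma}<\infty$.

\medskip
Let $L^{a,b}$ be the space of all jointly measurable $\R^m$-valued
processes, adapted or not, with $\|f\|_{a,b}<\infty$. The control space
$\UU$ is the closed subspace of progressive elements of $L^{\bar p,\mu}$.
In \cite{WYYY} it is called $\UU^{p,\rho,\sigma}[0,T]$ under (H2) and
$\UU_r^{p,\rho,\sigma}[0,T]$ under (H2)$'$.

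The ordinary mixed-norm spaces $L^{\bar p,\mu}$ and $L^{\bar q,\nu}$ are
isometrically dual to each other \cite{BP} under
$$(w,\varphi)=\E\int_0^T\langle w(t),\varphi(t)\rangle dt.$$
In particular they are reflexive. They are also strictly convex, because
the inner Lebesgue norm raised to the outer exponent is a strictly convex
function. For $\varphi\in L^{\bar q,\nu}$, the extremal function in
H\"older's inequality is
$$\tG(\varphi)(t)=\begin{cases}
\|\varphi\|_{\bar q,\nu}^{2-\bar q}\;
\|\varphi\|_{L^\nu(0,T)}^{\bar q-\nu}\;|\varphi(t)|^{\nu-2}\varphi(t)
&\text{under (H2)},\\[1mm]
\|\varphi\|_{\bar q,\nu}^{2-\nu}\;
\|\varphi(t)\|_{\bar q}^{\nu-\bar q}\;|\varphi(t)|^{\bar q-2}\varphi(t)
&\text{under (H2)$'$},
\end{cases}$$
read as zero where one of the norms vanishes. More precisely, for
$w\in L^{\bar p,\mu}$,
\begin{equation}\label{holder}
w=\tG(\varphi)\quad\Longleftrightarrow\quad
\|w\|_{\bar p,\mu}\les\|\varphi\|_{\bar q,\nu}\ \text{ and }\
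(w,\varphi)=\|\varphi\|_{\bar q,\nu}^2.
\end{equation}
Indeed, substitution shows that $\tG(\varphi)$ satisfies the two
conditions. The set of all $w$ satisfying them is convex and, by
H\"older's inequality, lies in a sphere. So it is a single point.

\subsection{The moment equations}

For $1<r<\infty$, let $S^r$ be the space of continuous adapted processes
with $\|X\|_{S^r}=\|\sup_t|X(t)|\,\|_r<\infty$, and $H^r$ the space of
progressive processes with
$\|Z\|_{H^r}=\|(\int_0^T|Z|^2dt)^{1/2}\|_r<\infty$. We recall the two
standard well-posedness results under (H1). First, for progressive
$f,g_k$, the equation $dX=(AX+f)dt+\sum_k(C_kX+g_k)dW_k$, $X(0)=x$, has a
unique solution, with
\begin{equation}\label{forward}
\|X\|_{S^r}\les K\Big(|x|+\Big\|\int_0^T|f|dt\Big\|_r
+\sum_k\|g_k\|_{H^r}\Big),
\end{equation}
whenever the right side is finite. Second (see \cite{EPQ,BDHPS}), for
$\eta\in L^q_T$ the adjoint equation
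\begin{equation}\label{adjoint}
dY=-\Big[A^\top Y+\sum_kC_k^\top Z_k\Big]dt+\sum_kZ_kdW_k
\end{equation}
has a unique solution $(Y,Z)\in S^q\times H^q$ with $Y(T)=\eta$, and
\begin{equation}\label{backward}
\|Y\|_{S^q}+\|Z\|_{H^q}\les K\|\eta\|_q.
\end{equation}
For $(x,\xi)\in\R^n\times L^p_T$, use this solution to define
$$\Ks\eta=B^\top Y+\sum_kD_k^\top Z_k,\qquad
\ell(\eta)=\E\langle\xi,\eta\rangle-\langle x,Y(0)\rangle.$$
By \eqref{backward}, $\ell$ is a bounded linear functional on $L^q_T$. Let
$\cU(x,\xi)$ be the set of controls in $\UU$ that steer $x$ to $\xi$.

\begin{lemma}\label{moments}
Every $u\in\UU$ gives a state $X\in S^p$, and
$\Ks:L^q_T\to L^{\bar q,\nu}$ is bounded. A control $u\in\UU$ belongs to
$\cU(x,\xi)$ if and only if
\begin{equation}\label{moment}
(u,\Ks\eta)=\ell(\eta),\qquad\forall\eta\in L^q_T.
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality, together with Minkowski's integral inequality
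and $q\les2\les p$ under (H2)$'$,
\begin{align*}
\Big\|\int_0^T|Bu|dt\Big\|_p&\les\|B\|_{\rho,\nu}\|u\|_{\bar p,\mu},&
\|D_ku\|_{H^p}&\les\|D_k\|_{\rho,\sigma}\|u\|_{\bar p,\mu},\\
\|B^\top Y\|_{\bar q,\nu}&\les\|B\|_{\rho,\nu}\|Y\|_{S^q},&
\|D_k^\top Z_k\|_{\bar q,\nu}&\les\|D_k\|_{\rho,\sigma}\|Z_k\|_{H^q}.
\end{align*}
With \eqref{forward} and \eqref{backward}, this proves the first sentence.
It\^o's formula gives
$$d\langle X,Y\rangle=\langle u,\Ks\eta\rangle dt
+\sum_k\big[\langle C_kX+D_ku,Y\rangle+\langle X,Z_k\rangle\big]dW_k.$$
Each stochastic integrand pairs $H^p$ with $S^q$, or $S^p$ with $H^q$. So
its $L^2(0,T)$ norm is integrable, and its integral has mean zero. Hence
$(u,\Ks\eta)-\ell(\eta)=\E\langle X(T)-\xi,\eta\rangle$, which vanishes
for all $\eta$ exactly when $X(T)=\xi$.
\end{proof}

\subsection{The optional projection}

For $w\in L^{\bar p,\mu}$, let $\Pi w$ be its optional projection, that
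is, a progressive process with $(\Pi w)(t)=\E[w(t)\,|\,\cF_t]$ for almost
every $t$. Conditioning at each time shows that
\begin{equation}\label{tower}
(\Pi w,\psi)=(w,\psi)\qquad
\text{for every progressive }\psi\in L^{\bar q,\nu}.
\end{equation}
Put $\kappa=(\bar p/\mu)^{1/\mu}(\bar q/\nu)^{1/\nu}$ under (H2), and
$\kappa=1$ under (H2)$'$. Note that $\kappa=1$ also when $\bar p=\mu$.

\begin{lemma}\label{projection}
For every $w\in L^{\bar p,\mu}$, one has
$\|\Pi w\|_{\bar p,\mu}\les\kappa\|w\|_{\bar p,\mu}$. In particular,
$\Pi w\in\UU$.
\end{lemma}

\begin{proof}
Under (H2)$'$, apply Jensen's inequality at each $t$. Now assume (H2).
Since $|\Pi w|\les\Pi|w|$, monotone convergence allows us to take $w$
scalar, nonnegative and bounded. Set
$$u=\Pi w,\qquad R(t)=\int_0^tu(s)^\mu ds,\qquad
\psi=R^{\bar p/\mu-1}u^{\mu-1}\one_{\{R>0\}},\qquad
\theta=\frac{\bar p-1}{\mu-1}=\frac{\bar p\,\nu}{\bar q\,\mu}.$$
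Then $\psi$ is progressive. As $dR=u^\mu dt$ and $\theta>0$, the chain
rule gives, path by path,
$$\int_0^Tu\psi\,dt=\frac\mu{\bar p}R(T)^{\bar p/\mu},\qquad
\int_0^T\psi^\nu dt=\int_{\{R>0\}}R^{\theta-1}dR=\frac1\theta R(T)^\theta.$$
Since $\E R(T)^{\bar p/\mu}=\|u\|_{\bar p,\mu}^{\bar p}<\infty$, the
second identity yields
$\|\psi\|_{\bar q,\nu}=\theta^{-1/\nu}\|u\|_{\bar p,\mu}^{\bar p-1}$. By
the first identity and \eqref{tower},
$$\frac\mu{\bar p}\|u\|_{\bar p,\mu}^{\bar p}=(u,\psi)=(w,\psi)
\les\theta^{-1/\nu}\|w\|_{\bar p,\mu}\|u\|_{\bar p,\mu}^{\bar p-1}.$$
This is the claim, because $(\bar p/\mu)\theta^{-1/\nu}=\kappa$.
\end{proof}

We write $\Gamma=\Pi\tG$, which therefore maps $L^{\bar q,\nu}$ into
$\UU$. On progressive processes this is the map called $\Gamma$ in
\cite{WYYY} under (H2), and $\Gamma'$ under (H2)$'$.

\section{Duality, Observability Inequality and Norm Optimal Control}
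\label{duality}

Two problems are attached to a pair $(x,\xi)\in\R^n\times L^p_T$.

\medskip
{\bf Problem (O).} Minimize
$J(\eta)=\frac12\|\Ks\eta\|_{\bar q,\nu}^2-\ell(\eta)$ over
$\eta\in L^q_T$.

\smallskip
{\bf Problem (N).} Minimize $\|u\|_{\bar p,\mu}$ over $u\in\cU(x,\xi)$.

\medskip
\noindent The norm $\|\cdot\|_{\bar q,\nu}$ is the one that \cite{WYYY}
puts on the space it denotes by $\UU^*$.

\begin{theorem}\label{main}
Let $1<p<\rho\les\infty$ and $2<\sigma\les\infty$. Assume {\rm(H1)} and
either {\rm(H2)} or {\rm(H2)$'$}. The following are equivalent:
\begin{itemize}
\item[\rm(i)] System \eqref{state} is $L^p$-exactly controllable by $\UU$.
\item[\rm(ii)] There is $\delta>0$ such that
$\|\Ks\eta\|_{\bar q,\nu}\ges\delta\|\eta\|_q$ for all $\eta\in L^q_T$.
\item[\rm(iii)] Problem {\rm(O)} has a solution for every $(x,\xi)$.
\item[\rm(iv)] Problem {\rm(N)} has a solution for every $(x,\xi)$.
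\end{itemize}
When they hold, both solutions are unique. Let $\bar\eta$ solve Problem
{\rm(O)}, and put $\lambda=\|\Ks\bar\eta\|_{\bar q,\nu}$ and
$\bar u=\Gamma(\Ks\bar\eta)$. Then:
\begin{itemize}
\item[\rm(a)] $\bar u\in\cU(x,\xi)$, $\ell(\bar\eta)=\lambda^2$ and
$J(\bar\eta)=-\lambda^2/2$.
\item[\rm(b)] $\lambda\les\min_{u\in\cU(x,\xi)}\|u\|_{\bar p,\mu}
\les\|\bar u\|_{\bar p,\mu}\les\kappa\lambda$. Hence, if $\bar p=\mu$ or
{\rm(H2)$'$} holds, $\bar u$ solves Problem {\rm(N)} and the minimal norm
is $\lambda=\sqrt{\ell(\bar\eta)}$.
\item[\rm(c)] The forward-backward system formed by \eqref{state},
\eqref{adjoint} and
\begin{equation}\label{coupling}
u=\Gamma\Big(B^\top Y+\sum_kD_k^\top Z_k\Big),\qquad X(T)=\xi
\end{equation}
has exactly one solution $(X,Y,Z)\in S^p\times S^q\times H^q$, and this
solution has $Y(T)=\bar\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
We omit the subscripts from the norms of $L^{\bar p,\mu}$ and
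$L^{\bar q,\nu}$.

\smallskip
(i) $\Rightarrow$ (ii). Let $\Sigma=\{\eta\in L^q_T:\|\Ks\eta\|\les1\}$.
Given $\xi\in L^p_T$, take $u\in\cU(0,\xi)$. By \eqref{moment},
$|\E\langle\xi,\eta\rangle|\les\|u\|$ for all $\eta\in\Sigma$. By the
uniform boundedness principle, $\Sigma$ is bounded in $L^q_T$, which is
(ii).

\smallskip
(ii) $\Rightarrow$ (iii). By (ii), the continuous functional $J$ is
coercive and strictly convex on the reflexive space $L^q_T$. So it has
exactly one minimizer.

\smallskip
(iii) $\Rightarrow$ (i), and (a). Let $\bar\eta$ be a minimizer and
$\lambda=\|\Ks\bar\eta\|$. The polynomial $s\mapsto J(s\bar\eta)$ is least
at $s=1$, so $\ell(\bar\eta)=\lambda^2$ and $J(\bar\eta)=-\lambda^2/2$.
For any $\eta$, the inequality $J(s\eta)\ges J(\bar\eta)$ now reads
$$s^2\|\Ks\eta\|^2-2s\,\ell(\eta)+\lambda^2\ges0,\qquad\forall s\in\R.$$
Therefore $|\ell(\eta)|\les\lambda\|\Ks\eta\|$. Thus
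$\Ks\eta\mapsto\ell(\eta)$ is a well-defined functional of norm at most
$\lambda$ on a subspace of $L^{\bar q,\nu}$. The Hahn--Banach theorem
provides $w\in L^{\bar p,\mu}$ with
$$\|w\|\les\lambda,\qquad(w,\Ks\eta)=\ell(\eta),\quad\forall\eta\in L^q_T.$$
Taking $\eta=\bar\eta$, we see from \eqref{holder} that
$w=\tG(\Ks\bar\eta)$. Hence $\bar u=\Pi w$. This control lies in $\UU$ by
Lemma \ref{projection}, and it satisfies \eqref{moment} by \eqref{tower},
since $\Ks\eta$ is progressive. So it steers $x$ to $\xi$.

\smallskip
(i) $\Leftrightarrow$ (iv). By \eqref{moment}, $\cU(x,\xi)$ is a closed
convex subset of the reflexive, strictly convex space $L^{\bar p,\mu}$. It
has an element of least norm if and only if it is nonempty, and that
element is unique.

\smallskip
(b). Every $u\in\cU(x,\xi)$ satisfies
$\lambda^2=\ell(\bar\eta)=(u,\Ks\bar\eta)\les\lambda\|u\|$, while
$\|\bar u\|=\|\Pi w\|\les\kappa\lambda$.

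\smallskip
(c). By (a), the terminal value $\bar\eta$ and the control $\bar u$
produce a solution. For any solution, put $\eta_0=Y(T)$ and
$\varphi=\Ks\eta_0$. Since $\Gamma(\varphi)$ steers $x$ to $\xi$,
\eqref{moment} and \eqref{tower} give
$\ell(\eta)=(\tG(\varphi),\Ks\eta)$ for all $\eta$. By \eqref{holder},
$$J(\eta)\ges\tfrac12\|\Ks\eta\|^2-\|\varphi\|\,\|\Ks\eta\|
\ges-\tfrac12\|\varphi\|^2=J(\eta_0).$$
Thus $\eta_0=\bar\eta$. This determines $(Y,Z)$, then $u$, and then $X$.
\end{proof}

The condition $\bar p=\mu$ in (b) is the condition
$p=2\sigma\rho/(\sigma\rho-2\rho+2\sigma)$ of \cite[Theorem 5.1]{WYYY}.

\section{Exponents Compatible with Exact Controllability}\label{exponents}

For most exponents, the four statements of Theorem \ref{main} are
equivalent because all of them are false. To see this, we solve the
adjoint equation forward in time with $Z$ supported on a small set.
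L\"u--Wang \cite{LuWang} use test solutions of this kind, on a short
terminal interval, to obtain a rank condition for constant coefficients in
$L^2$.

\begin{proposition}\label{rigid}
Under the assumptions of Theorem \ref{main}, statement {\rm(ii)} implies
$\rho=\sigma=\infty$. Under {\rm(H2)$'$}, it also implies $p=2$.
\end{proposition}

\begin{proof}
Let $0<\tau<T$, $\varepsilon=T-\tau$ and
$G\in\mathcal B((\tau,T])\otimes\cF_\tau$. Fix a unit vector $e\in\R^n$,
put $Z_1=e\one_G$ and $Z_k=0$ for $k>1$, and solve \eqref{adjoint} forward
from $Y(0)=0$. Then $Y=0$ on $[0,\tau]$, and the estimate \eqref{forward}
for this equation gives $\|Y\|_{S^r}\les K\|\one_G\|_{H^r}$ for $r=q$ and
$r=2q$. Applying \eqref{backward} and (ii) to $\eta=Y(T)$, we get
\begin{equation}\label{test}
\|\one_G\|_{H^q}\les
K\big(\|B^\top Y\|_{\bar q,\nu}+\|D_1\one_G\|_{\bar q,\nu}\big),
\end{equation}
with $K$ independent of $\tau$ and $G$. If $G=(\tau,T]\times E$, then
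$\|\one_G\|_{H^r}=\varepsilon^{1/2}\PP(E)^{1/r}$, and $Y$ vanishes off $G$
because $\one_EY$ solves the same equation.

First fix $\tau$ and take $E=\{W_1(\tau)>N\}$. By \eqref{test} and
H\"older's inequality,
$$1\les K\big(\|B\one_G\|_{\rho,\nu}
+\varepsilon^{-1/2}\|D_1\one_G\|_{\rho,\nu}\big).$$
Here $\|D_1\|_{\rho,\nu}<\infty$, since $\nu<\sigma$. If $\rho<\infty$,
the right side tends to zero as $N\to\infty$, by dominated convergence. So
$\rho=\infty$ and $\bar q=q$.

Next take $E=\Omega$. Using H\"older's inequality with the exponents
$2q,2q$ in $\omega$, we obtain
$$1\les K\big(\|B\one_G\|_{2q,\nu}+\|D_1\one_G\|_{2q,\sigma}\big).$$
If $\sigma<\infty$, the right side tends to zero as $\tau\uparrow T$. So
$\sigma=\infty$ and $\nu=2$.

Finally, assume (H2)$'$. Split $(\tau,T]$ into $N$ intervals $I_i$ of
equal length, and split $\Omega$ into $N$ events $E_i\in\cF_\tau$ of equal
probability. For $G=\bigcup_iI_i\times E_i$ we have
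$\|\one_G\|_{H^q}=(\varepsilon/N)^{1/2}$ and
$\|\one_G\|_{q,2}=\varepsilon^{1/2}N^{-1/q}$. Thus \eqref{test} yields
$$1\les K\Big[\Big(\int_\tau^T\|B(t)\|_\infty^2dt\Big)^{1/2}
+\|D_1\|_{\infty,\infty}N^{1/2-1/q}\Big].$$
If $p>2$, then $q<2$, and letting $N\to\infty$ and then $\tau\uparrow T$
gives a contradiction.
\end{proof}

\begin{remark}
All four statements are compared in \cite{WYYY} when $\bar p=\mu$ or
(H2)$'$ holds. In that range, Proposition \ref{rigid} gives a second proof
of their equivalence, which needs neither Lemma \ref{projection} nor the
duality of mixed-norm spaces. Each of (i), (iii) and (iv) implies (ii) by
uniform boundedness; for (iii), take $x=0$ and note that
$|\E\langle\xi,\eta\rangle|\les\frac12-\min J$ on $\Sigma$. Conversely,
(ii) forces $p=\bar p=\mu=2$, and makes $(\Ks\eta,\Ks\eta')$ an equivalent
inner product on $L^2_T$. Let $\bar\eta$ represent $\ell$ in this inner
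product. Then $\bar u=\Ks\bar\eta$ satisfies \eqref{moment}, and both
problems are solved by the identities
$$2J(\eta)=\|\Ks(\eta-\bar\eta)\|^2-\|\bar u\|^2,\qquad
\|u\|^2=\|\bar u\|^2+\|u-\bar u\|^2\quad\big(u\in\cU(x,\xi)\big).$$
\end{remark}

The following example shows that all exponents allowed by Proposition
\ref{rigid} do occur. It also shows that the formula for the minimal norm
does not extend to $\bar p\ne\mu$ under (H2).

\begin{example}
Let $n=d=1$, $m=2$, $\rho=\sigma=\infty$, and consider
$$dX(t)=u_1(t)dt+u_2(t)dW(t).$$
Hypothesis (H2) holds for every $p\in(1,\infty)$, with $\UU=H^p$, and for
$p=2$ so does (H2)$'$, with the same $\UU$. The system is $L^p$-exactly
controllable: take $u_1=(\E\xi-x)/T$, and take $u_2\in H^p$ with
$\xi=\E\xi+\int_0^Tu_2\,dW$.

Now let $p\ne2$, under (H2). Put $\varphi=\Ks W(T)=(W,1)^\top$ and $x=0$,
and let $\xi$ be the terminal state produced by $\Gamma(\varphi)$. By
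Theorem \ref{main}(c), $\bar\eta=W(T)$. By \eqref{moment} and
\eqref{holder}, a control in $\cU(0,\xi)$ of norm $\lambda$ would equal
$\tG(\varphi)$. The second component of $\tG(\varphi)$ is
$$\lambda^{2-q}\Big(T+\int_0^TW(s)^2ds\Big)^{(q-2)/2}.$$
It does not depend on $t$ and is not deterministic. As $\cF_{0+}$ is
trivial, it has no progressive version. Hence the minimal norm is strictly
greater than $\lambda$. In particular, the inequality
$\|\bar u\|_{\bar p,\mu}\les\|\Ks\bar\eta\|_{\bar q,\nu}$, left open in
\cite[Remark 5.2]{WYYY}, is false in general.
\end{example}

\end{document}
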